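# Precision vs decay rate: exponential lower bounds for generic planar perception scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that chooses among perception modes with different latencies behaves as a switched linear system. Choosing the mode from the state can give a better exponential rate than any periodic schedule. We study the cost of coming within $\varepsilon$ of the best rate $\alpha^\star$. We treat controllable plants with two states, and Lebesgue-almost every choice of latencies and gains for which $\alpha^\star$ lies strictly between its two classical singular value bounds. For these systems, a policy with rate $\alpha^\star+\varepsilon$ tolerates worst-case relative state errors of at most $e^{-c/\varepsilon}$. Every homogeneous control-Lyapunov function for that rate has Lipschitz condition number at least $e^{c/\varepsilon}$. Every admissible set of schedules for a fixed target ellipse contains a schedule of length at least $c/\varepsilon$. Under one further explicit inequality, it contains at least $e^{c/\varepsilon}$ schedules. These bounds apply almost everywhere on an open set of double integrators with two latencies and one gain. Matching upper bounds are not proved.

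## 1 Introduction

A perception algorithm can often be run in several modes, with slower modes returning better measurements. Aldana-López, Aragüés and Sagüés [1] treat the choice of mode as a control input. Each latency is also a sampling interval, so the mean of the closed loop is a switched linear system. They keep it stable with *admissible sets*, which are finite lists of schedules such that every state is contracted by some member. A list is built offline by random sampling, checked by enumerating its subsets, and searched online.

Their stability theorem involves neither the size of the list nor the precision with which the state is known. Both decide whether the method can be used. A finite list and a finite precision suffice for every rate worse than the optimal one, but this says nothing about how fast the requirements grow near the optimum.

In this work, we show that they grow at least exponentially for typical planar systems whose optimal rate is strictly between its classical bounds. With $b$ bits of relative precision, every policy loses at least a constant times $1/b$ in rate. Under an additional explicit inequality, a list of $N$ schedules loses at least a constant times $1/\log N$. Stability under arbitrary switching behaves very differently. There, an irreducible system has a norm that certifies its exact rate [3], and the loss is $O(2^{-b})$.

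### 1.1 Related work

Stanford and Urbano [18] showed that state-dependent switching can outperform every open-loop sequence. Fiacchini and Jungers [9] introduced the covering condition behind admissible sets. Jungers and Mason [13] studied the stabilizability radius $e^{\alpha^\star}$ and proved that stabilizability is undecidable. They also obtained Lipschitz control-Lyapunov functions for all rates above $\alpha^\star$, and a three-dimensional example in which no homogeneous feedback attains $\alpha^\star$. Lower bounds on the radius are given in [6, 7]. These works do not quantify the cost of approaching the optimum.

The closest complexity result is due to Ahmadi and Jungers [2]. They construct families, stable under arbitrary switching, that need arbitrarily complicated Lyapunov functions. Our bounds concern stabilization, are exponential in the accuracy, and hold for a fixed typical system.

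We use the dimension theory of Hochman–Solomyak [11] and Solomyak–Takahashi [17]. We also adapt Pliss times [16], the gluing of matrix products in [8], the transversality method of [15], and the projection arguments of [10, 14]. Steering a derivative with respect to a parameter is an idea from [4]. Lemma 2 is a variant of the classification in [12]. An analogy for the main result is Bramson's theorem [5], in which the best particle of a branching process lags behind its asymptotic speed.

### 1.2 Notation

A finite schedule, or *word*, is a sequence $w$ over $\{1,\dots,D\}$. Its length is $|w|$, its prefix of length $k$ is $w|_k$, and $uv$ means $u$ followed by $v$. A family of words is *prefix-free* if no member is a proper prefix of another.

The transition matrix $\Lambda^w$ has singular values $\sigma_1(w)\ge\sigma_2(w)$, and $\kappa=\sigma_1/\sigma_2$. We identify directions in $\mathbb P=\mathbb R/\pi\mathbb Z$ with unit vectors. The map induced on $\mathbb P$ by $\Lambda^w$ is $F_w$, its inverse is $f_w$, and
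$$J_w(x):=|F_w'(x)|=|\det\Lambda^w|\,/\,\|\Lambda^wx\|^2 .$$
The positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants.

## 2 Problem statement

Consider the plant $(A,B)$ of [1] under a zero-order hold. Mode $i$ has latency $\Delta^i>0$ and gain $L^i$. Under a schedule $p$, the mean state obeys
$$x[k+1]=\Lambda_{p_k}x[k],\qquad \Lambda_i=e^{A\Delta^i}+\int_0^{\Delta^i}e^{At}\,dt\,BL^i. \tag{1}$$

**Assumption 1.** The state lies in $\mathbb R^2$, and one of the following holds.

1. $(A,B)$ is controllable, $D\ge2$, and the parameter is $\omega=(\Delta^i,L^i)_{i\le D}$.
2. $(A,B)$ is the double integrator, $D=2$, $L^1=L^2=L$, and $\omega=(\Delta^1,\Delta^2,L)$.

We discard the null set of parameters where some $\Lambda_i$ is singular. The case $A=0$, $B=I$ covers all tuples of invertible $2\times2$ matrices.

Let $\alpha^\star$ be the infimum of the $\alpha$ for which, with some uniform $C$, every initial state has a schedule satisfying
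$$\|x[k]\|\le Ce^{\alpha k}\|x[0]\|,\qquad k\ge0. \tag{2}$$
Its classical bounds are $\alpha_{\min}\le\alpha^\star\le\alpha_{\rm per}$, where
$$\alpha_{\min}=\lim_k\frac1k\log\min_{|w|=k}\sigma_2(w),\qquad \alpha_{\rm per}=\inf_{|w|\ge1}\frac{\log\sigma_1(w)}{|w|}.$$
The number $\alpha_{\rm per}$ is the infimum of the rates of periodic schedules.

The state estimate in [1] follows (1) plus a measurement correction. To describe finite relative precision, we bound this correction in the worst case:
$$x[k+1]=\Lambda_{p_k}x[k]+d[k],\qquad\|d[k]\|\le\delta\|x[k]\|. \tag{3}$$

**Definition 1.** Fix a positive definite $M_0$ and write $\|x\|_0^2=x^TM_0x$.

- A *policy* chooses $p_k$ from $x[0],\dots,x[k]$. It *attains $\alpha$ with tolerance $\delta$* if (2) holds, with one constant $C$, for all solutions of (3).
- A finite set $\Gamma$ of words is *$\alpha$-admissible* if every $x\ne0$ has some $\gamma\in\Gamma$ with $\|\Lambda^\gamma x\|_0<e^{\alpha|\gamma|}\|x\|_0$. For $\alpha=0$ this is the notion in [1].
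- A *gauge* is an even Lipschitz function $V$, homogeneous of degree one and positive off the origin. Its condition number is $\operatorname{cond}V=\operatorname{Lip}(V)/\min_{\|x\|=1}V(x)$. It is a *control-Lyapunov function for $\alpha$* if $\min_iV(\Lambda_ix)\le e^\alpha V(x)$ for all $x$.

**Problem 1.** For $\alpha=\alpha^\star+\varepsilon$, how small must the tolerance be? How large must admissible sets and condition numbers be?

Our answer is stated in Section 3. The argument has three parts.

- First, we show that for almost every parameter, sufficiently many contracting words can be organized to serve every state (Section 4).
- Second, we deduce from the optimality of $\alpha^\star$ a Kraft inequality, which limits the weight of any prefix-free family (Section 4).
- Third, we show that a well-conditioned near-optimal gauge produces too many words for this inequality (Section 5).

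## 3 The cost of near-optimal scheduling

**Theorem 1.** Let Assumption 1 hold. For almost every $\omega$ satisfying
$$\alpha_{\min}<\alpha^\star<\alpha_{\rm per}, \tag{4}$$
there is $c>0$, depending on the system and on $M_0$, such that the following hold for all small $\varepsilon>0$ and $\alpha=\alpha^\star+\varepsilon$.

(a) If a policy attains $\alpha$ with tolerance $\delta$, then $\delta\le e^{-c/\varepsilon}$.

(b) Every control-Lyapunov function for $\alpha$ has $\operatorname{cond}V\ge e^{c/\varepsilon}$.

(c) Every $\alpha$-admissible set contains a word of length at least $c/\varepsilon$.

(d) Let $\nu$ be the probability vector proportional to $(|\det\Lambda_i|^{-1})_i$. Suppose also that, in some basis,
$$\sum_i\nu_i\log\kappa(\Lambda_i)<-\sum_i\nu_i\log\nu_i. \tag{5}$$
Then every $\alpha$-admissible set has at least $e^{c/\varepsilon}$ elements.

The proofs of this and the following results are in Appendix C.

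**Remark 1.** The modes $e^{-\alpha}\Lambda_i$ are stabilizable with margin $\varepsilon$. So the theorem also bounds the resources needed just to stabilize them. In case (d), the random construction in [1, Algorithm 2], or any replacement for it, must return exponentially many schedules. By (b), no gauge certifies $\alpha^\star$ itself.

**Remark 2.** The second inequality in (4) says that feedback is useful. If it fails, a single word is $\alpha$-admissible for any given $\alpha>\alpha^\star$. The first inequality can be tested with the bound [6, Theorem 2]
$$\alpha^\star\ge-\tfrac12\log\sum_i|\det\Lambda_i|^{-1}. \tag{6}$$
We do not know whether the first inequality follows from the second almost everywhere.

## 4 A Kraft inequality for schedules

Call the modes *free* if their images in $\mathrm{PGL}_2(\mathbb R)$ satisfy no nontrivial group relation.

**Lemma 2.** If $D\ge2$, the modes are free and $\alpha^\star<\alpha_{\rm per}$, then some word $r$ has a matrix with nonreal eigenvalues.

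A word contracts by about $\sigma_2$ on an arc of length about $1/\kappa$. This suggests the threshold
$$\alpha_{\rm ser}=\inf\Big\{\alpha:\sum_{w:\ \sigma_2(w)\le e^{\alpha|w|}}\frac1{\kappa(w)}=\infty\Big\}.$$
The arcs could overlap heavily or miss some directions. The next result shows that typically neither prevents this rate from being reached.

**Theorem 3.** Under Assumption 1, for almost every $\omega$ the modes are free, and $\alpha^\star<\alpha_{\rm per}$ implies $\alpha^\star\le\alpha_{\rm ser}$.

All four rates are independent of the basis, and they shift together when the modes are rescaled. Theorem 1 therefore reduces to the following situation.

**Assumption 2.** There are $D\ge2$ free modes, and $\alpha_{\min}<\alpha^\star=0\le\alpha_{\rm ser}$. Moreover, $a:=\alpha_{\rm per}>0$, and $\Lambda^r$ is $e^{a_r}$ times a rotation for some nonempty word $r$.

In this situation $\sigma_1(w)\ge e^{a|w|}$ for every $w$, so $a_r>0$.

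**Proposition 4.** Under Assumption 2, there are $s,C_*>0$ such that the weights
$$\Phi(w)=\kappa(w)^{-1}\sigma_2(w)^{-s}=\sigma_2(w)^{2-s}/|\det\Lambda^w|$$
satisfy
$$\sum_{w\in\mathcal F}\Phi(w)\le C_*\qquad\text{for every prefix-free }\mathcal F. \tag{7}$$
If (5) holds, then $s\ge2$.

## 5 Ruling out well-conditioned gauges

For a gauge $V$, let $\mu$ be the probability measure on $\mathbb P$ proportional to $V(x)^{-s}dx$.

**Theorem 5.** Under Assumption 2, there are $c,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$ be an integer, $0\le\varepsilon\le c/\ell$, and $\operatorname{cond}V\le e^\ell$. Then
$$Z=\{x\in\mathbb P:\min_iV(\Lambda_ix)>e^\varepsilon V(x)\}$$
is nonempty. If $s\ge2$, then $\mu(Z)>\ell^{-2}$.

The idea is as follows. If $Z$ were negligible, $V$ would stay almost constant along a family of words of substantial weight. Join two such words by a few rotations, chosen to make $V$ jump. This costs only a constant factor in weight. The position of the jump can be read from the joined word, because $V$ is well conditioned. Different positions thus give different words, and their total weight violates (7).

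## 6 Examples

### 6.1 Double integrator

Take $L=[-1,\,-3/4]$, $\Delta^1=3/2$ and $\Delta^2=4$. Then
$$\Lambda_1=\begin{bmatrix}-1/8&21/32\\-3/2&-1/8\end{bmatrix},\qquad\Lambda_2=\begin{bmatrix}-7&-2\\-4&-2\end{bmatrix}.$$
The determinants are $1$ and $6$, so $\alpha_{\rm per}\ge\frac12\log\min_i|\det\Lambda_i|=0$.

In the coordinates $(4x_1,\sqrt7x_2)$, the matrix $\Lambda_1$ is a rotation. It has infinite order, because its trace $-1/4$ is not an algebraic integer. The matrix $\Lambda_2$ has an eigenvalue of modulus $(9-\sqrt{57})/2<0.73$. Rotating towards its eigenvector and then applying $\Lambda_2$ contracts any state, so $\alpha^\star<0$. By (6), $\alpha_{\min}<\log0.73<\log0.92<\alpha^\star$.

In the same coordinates, $\kappa(\Lambda_2)+1/\kappa(\Lambda_2)=(60+64/7)/6<12$. With $\nu=(6/7,1/7)$, the left side of (5) is below $0.36$ and the right side is above $0.41$.

Admissibility is an open condition, and the other bounds used are continuous. Hence (4) and (5) hold on a neighborhood, and all of Theorem 1 applies almost everywhere in it. For $\Delta^1$ slightly above $3/2$, feedback scheduling stabilizes the robot while every periodic schedule is exponentially unstable.

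### 6.2 The Stanford–Urbano pair

Take the rotation by $\pi/4$ and $\operatorname{diag}(1/2,2)$. Then $e^{\alpha_{\min}}=1/2$, $e^{\alpha_{\rm per}}=1$, and $2^{-1/2}\le e^{\alpha^\star}<0.98$ [6, 13]. As above, (4) persists nearby. Parts (a)–(c) hold for almost every nearby pair.

## 7 Conclusion

For almost every planar perception system satisfying (4), approaching the optimal rate takes exponentially fine precision. Under (5), it also takes exponentially large admissible sets. The constant $c$ is not explicit, and the proof does not decide whether a particular parameter is exceptional. Upper bounds, higher dimensions and Gaussian errors remain open here.

## Appendix A. Words acting on directions

**Lemma A.1.** Suppose $\sigma_1(w)\ge e^{a|w|}$ for all $w$, with $a>0$. There is $C_1$ such that the following holds for all large integers $P$ and all integers $t\ge1$. If a trajectory along $w$ from a unit vector $x$ has $\|x[Pt]\|\le e^{aPt/3}$, then at least $t$ times $k\in(t,Pt]$ satisfy
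$$\|x[k]\|\le C_1\sigma_2(w|_k),\qquad J_{w|_k}(x)\ge e^{ak/3}.$$

*Proof.* Put $J_k=J_{w|_k}(x)$. In orthonormal frames along the trajectory, the transition matrix is upper triangular. Its diagonal entries have moduli $\|x[k]\|$ and $\|x[k]\|J_k$. Its corner entry, divided by $\|x[k]\|$, changes by $O(J_k)$ in one step. Hence
$$\sigma_1(w|_k)\le C\|x[k]\|\sum_{j\le k}J_j. \tag{8}$$

Taking $k=Pt$ shows that $\log J_j-aj/3$ reaches $aPt/3-C$. This sequence starts at zero and has bounded increments. For large $P$, it therefore sets at least $2t$ records, and at least $t$ of them come after time $t$. At a record, $J_k\ge e^{ak/3}$ and $\sum_{j\le k}J_j\le CJ_k$. Now use (8) and $J_k=\sigma_1\sigma_2/\|x[k]\|^2$. ∎

Let the modes depend smoothly on $t$ in a compact interval. Fix $\lambda>1$ and a finite set of words, called blocks. A *chain at $(t,x)$* is a concatenation of blocks, each having $J\ge\lambda$ at the direction where it is applied.

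**Lemma A.2.** A chain $w$ with $J=J_w(t,x)$ satisfies $|w|\le C\log J$ and $|\partial_tF_w|\le CJ$. Within distance $c/J$ of $(t,x)$, it remains a chain with $\sqrt\lambda$ in place of $\lambda$. There, $\log J_w$ and $\log\|\Lambda^wx\|$ change by at most $1$.

*Proof.* Let there be $m$ blocks, and let $J_i$ be the derivative after $i$ of them. Then $\lambda^i\le J_i\le\lambda^{i-m}J$ and $\partial_tF_w/\partial_xF_w=\sum_iO(1/J_i)$. This gives the first sentence.

For the rest, induct on $i$. If the claim holds for the first $i$ blocks, the direction after them moves by at most $Cc\lambda^{i-m}$. The two logarithms for the next block then change by at most $Cc\lambda^{i-m}$. These errors sum to at most $Cc$, which closes the induction for small $c$. ∎

**Lemma A.3.** Let $D\ge2$ modes be free, and let $\Lambda^r$ be a multiple of a rotation for a nonempty word $r$.

(i) There is a finite set $\mathcal W_0$ of words with positive determinant such that each $x$ has $F_w'(x)>2$ for some $w\in\mathcal W_0$. This persists for nearby modes.

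(ii) Any direction can be moved into any arc of radius $\delta\le1/2$ by a word of length at most $C\log(1/\delta)$.

*Proof.* By freeness, the rotation is irrational. One of $\Lambda_1^2,\Lambda_2^2$ is not a multiple of a rotation, since they do not commute. It expands some arc uniformly. Rotate into this arc, apply that matrix, and repeat. Compactness gives (i).

Apply (i) and Lemma A.2 to the inverse modes. The inverse of some word of length $O(\log(1/\delta))$ then expands the target to an arc of fixed length. A bounded power of $r$ moves any direction into that arc. ∎

## Appendix B. A projection lemma

Write $\pi_b(t,x)=x-bt$.

**Lemma B.1.** For $0<\tau<1$ there is $\tau_0>0$ with the following property. Let $\mathcal B$ be an interval of length one. Let $E\subset\mathbb R^2$ be bounded, with projection of positive measure on the $t$-axis. Then there are arbitrarily large integers $k,W$ with $\tau_0k\le W\le k$, a dyadic square $Q$ of side $2^{-k}$, and $b\in\mathcal B$ such that every map $\Psi$ on $E\cap Q$ satisfying
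$$\Psi(z)=\Psi(z')\ \Longrightarrow\ |\pi_b(z-z')|\le2^{-\tau W}\|z-z'\|+2^{-k-W} \tag{9}$$
takes at least $2^{(1-\tau)W}$ values.

*Proof.* Fix an integer $M\ge5/\tau$. A dyadic square has *level* $k$ if its side is $2^{-k}$, and is *occupied* if it meets $E$. Let $N(k,l)$ be the largest number of occupied squares of level $k+l$ inside one of level $k$.

*Choice of scales.* Take $K=M^{4M}2^i$. For $0\le j\le2M$, put $l_j=KM^{-2j}$ and
$$d_j=\max\{l_j^{-1}\log_2N(k,l_j):k\in[K,2K)\cap l_j\mathbb Z\}.$$
Then $d_0\le d_1\le\dots\le2$. At least $c2^K$ squares of level $K$ are occupied, so $d_0\ge1-1/M$ for infinitely many $i$. For such $i$, some $j$ has $d_{j+1}\le d_j+1/M$.

Set $d=d_j$ and $W=l_j$, and let $k,Q$ attain the maximum. We may take $\tau_0=M^{-4M}/2$. Choose one point of $E$ in each of the $2^{dW}$ occupied squares of level $k+W$ in $Q$. Let $z$ be uniform on these points.

*Choice of direction.* Put $h=W/M$ and $k_i=k+ih$. Let $Q_i(z)$ be the square of level $k_i$ containing $z$. For $1\le i\le M$, let $m_i(z,b)$ count the occupied squares of level $k_i$ in $Q_{i-1}(z)$ that meet the strip $|\pi_b(\cdot-z)|\le3\cdot2^{-k_i}$.

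For $0\le q\le h+1$, at most $C2^{(d+1/M)(q+h/M)}$ occupied squares of level $k_i$ in $Q_{i-1}(z)$ lie within $2^{q-k_i}$ of $z$. A square at distance comparable to $2^{q-k_i}$ is counted for a set of $b$ of measure at most $C2^{-q}$. Since $1\le d+1/M\le3$, summing over $q$ gives, for large $h$,
$$\int_{\mathcal B}m_i(z,b)\,db\le2^{(d-1+5/M)h}.$$
By Jensen's inequality, some $b$ has $\mathbb E\sum_i\log_2m_i(z,b)\le(d-1+5/M)W$.

*Counting values.* By (9), given $\Psi(z)$ and $Q_{i-1}(z)$, there are at most $m_i(z,b)$ possibilities for $Q_i(z)$. The chain rule for Shannon entropy gives $H(z\mid\Psi)\le(d-1+5/M)W$. Since $H(z)=dW$, we get $H(\Psi)\ge(1-\tau)W$. ∎

## Appendix C. Proofs

### C.1 Proof of Lemma 2

Rescale so that $\alpha^\star=0$. By Lemma A.1, each direction has words with arbitrarily large $J$. Appending one letter, if necessary, makes the determinant positive. By compactness, finitely many such words provide $J>2$ at every direction. Use them as blocks.

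Let $S\subset G=\mathrm{PSL}_2(\mathbb R)$ consist of the nonempty words with positive determinant. Any $g\in G$ has derivative $\asymp1/\kappa(g)$ on an arc of length $\pi/2$. If $\kappa(g)$ is large, follow $g$ by a chain $h$ at the image of this arc, with $J$ comparable to a small multiple of $\kappa(g)$. By Lemma A.2, $hg$ has derivative $\asymp1$ on the arc, which forces $\kappa(hg)\le C$. Thus one compact set $\mathcal K$ meets $(S\cup\{1\})g$ for every $g$.

Given $v\in S$, choose $g_0=1$ and $g_{k+1}=h_kvg_k\in\mathcal K$ with $h_k\in S\cup\{1\}$. Some products $g_mg_k^{-1}$ with $m>k$ tend to $1$. They lie in $(S\cup\{1\})v$, so $1,v^{-1}\in\overline S$. Hence $\overline S$ is a closed subgroup.

By freeness $1\notin S$, so this subgroup is not discrete. It is also not solvable, as it contains $\Lambda_1^2$ and $\Lambda_2^2$. The normalizer of a proper nonzero subalgebra of $\mathfrak{sl}_2(\mathbb R)$ is solvable. Therefore $\overline S=G$, and $S$ meets the open set of matrices with nonreal eigenvalues. ∎

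### C.2 Proof of Theorem 3

#### Step 0. Parameters

We first show that free tuples with projectively algebraic entries occur on a dense set of parameters. The field $\mathbb Q(\sqrt2)$ is dense in $\mathbb R^2$ under its two embeddings, and Galois conjugation preserves freeness. Schottky tuples form an open set of free tuples. So any tuple can be approximated by an algebraic one whose conjugate is Schottky.

In case 1 of Assumption 1, it suffices to show that $(\Delta,L)\mapsto[\Lambda]\in\mathrm{PGL}_2(\mathbb R)$ is a submersion on a dense set. This is clear if $B$ has rank two. Otherwise take $B$ to be a column, and put $B_d=\int_0^\Delta e^{At}B\,dt$. Let $\zeta\ne0$ be a row with $\zeta B_d=0$.

Varying $L$ gives all matrices annihilated by $\zeta$. We therefore need $\zeta\Lambda=\zeta e^{A\Delta}$ and $\zeta\partial_\Delta\Lambda=\zeta e^{A\Delta}(A+BL)$ to be independent. This holds for $L$ outside a line whenever $\zeta e^{A\Delta}B\ne0$. The latter fails only at isolated $\Delta$, since
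$$\det[B_d,e^{A\Delta}B]=\tfrac12\Delta^2\det[B,AB]+O(\Delta^3).$$

In case 2, the entries are polynomials in $\omega$ with rational coefficients. At $\omega=(1,3,[-2/3,-4/3])$ both modes have rank one. Their kernels and images are the four distinct lines through $(1,-2)$, $(3,-2)$, $(1,-1)$ and $(1,1)$. Nearby invertible pairs are free by ping-pong, so the Galois argument applies directly to $\omega$.

It follows that each group relation holds on an analytic set with empty interior. Hence almost every parameter is free.

For a nonempty word $r$, the function $(\operatorname{tr}\Lambda^r)^2/\det\Lambda^r$ is nonconstant, as one sees by making all modes equal. Near almost every parameter where $\Lambda^r$ has nonreal eigenvalues, its rotation angle $t$ can therefore serve as one analytic coordinate. After an analytic change of basis,
$$F_r(t,x)=x+t.$$

Countably many such charts suffice. By Lemma 2 and rescaling by $e^{-\alpha}$ with $\alpha$ rational, it remains to prove, almost everywhere in one chart,
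$$\alpha_{\rm ser}<0<\alpha_{\rm per}\quad\Longrightarrow\quad\alpha^\star<0. \tag{10}$$

#### Step 1. Many contracting words with disjoint arcs

Let $I=[-\pi/4,\pi/4]$ and fix $\theta>0$. For $R>1$ and $0<\tau<1$, a *$(\tau,R)$-horseshoe* is a set $\mathcal V$ of more than $R^{1-\tau}$ words, of equal length and positive determinant, each satisfying
$$f_v(I)\subset\operatorname{int}I,\qquad R^{-1}<f_v'<R^{\tau-1}\text{ on }I,\qquad\|\Lambda^vx\|<R^{-\theta}\text{ on }f_v(I).$$
It is *separated* if the arcs $f_v(I)$ are disjoint. These are open conditions on $\omega$.

Consider a free parameter satisfying the hypothesis of (10). The words in a divergent series with negative rate have $\log\kappa\asymp|w|$ and $\sigma_2\le\kappa^{-2\theta}$, for some rational $\theta>0$. For infinitely many $j$, at least $2^j/j^2$ of them have $\kappa\in[2^j,2^{j+1})$.

Append a letter, if necessary, to make each determinant positive. Add bounded powers of $r$ at both ends to place the most contracted direction near $0$ and the major axis of the image near $\pi/2$. Keeping one length leaves at least $c2^j/j^3$ words. They have $f_v'\asymp2^{-j}$ on $I$ and $\|\Lambda^vx\|\asymp\sigma_2(v)$ on $f_v(I)$. For any $\tau$ and large $j$, they form a horseshoe with $R=C2^j$.

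To obtain separation, we use two results of [17]. They concern finitely many elements of $\mathrm{SL}_2(\mathbb R)$ that contract a closed arc into its interior. Such a set is *strongly Diophantine* if the products of distinct words of length $k$ are at distance greater than $c^k$, for some $c>0$ and all $k$. Algebraic generators of a free semigroup have this property, as do their simultaneous conjugates.

- [17, Theorem 1.7]: If the set is strongly Diophantine and its attractor is not a point, the attractor has Hausdorff dimension $\min\{1,d\}$. Here $d$ is the zero of $\lim_k k^{-1}\log\sum_{|w|=k}\|f_w'\|_\infty^d$.
- [17, Theorem 2.10 and Proposition 2.4]: Let the set depend analytically on a parameter in a compact interval. If the images of the arc are disjoint at one parameter, the set is strongly Diophantine outside a set of parameters of dimension zero.

Suppose a horseshoe is strongly Diophantine at a free parameter. Two of its words generate a nonsolvable group, so they have no common fixed point. Its attractor therefore has dimension greater than $1-\tau$. The attractor is covered by the arcs $f_v(I)$, $v\in\mathcal V^N$, each of length at most $2R^{-(1-\tau)N}$. For large $N$, a maximal disjoint subfamily has more than $R^{(1-2\tau)N}$ members. This extracts a separated $(2\tau,R^N)$-horseshoe.

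Now let $\mathcal V$ be a $(\tau,R)$-horseshoe throughout a ball of parameters, with $\tau<1/4$. Extract $\mathcal V'$ at a free algebraic point of the ball. It is a $(2\tau,R^N)$-horseshoe on the entire ball. Applying the second result along rays from that point shows that $\mathcal V'$ is strongly Diophantine almost everywhere. Extracting again gives a separated horseshoe with $4\tau$ in place of $\tau$.

Countably many choices of balls and data suffice. Thus almost every parameter satisfying the hypothesis of (10) has separated horseshoes for one $\theta>0$ and arbitrarily small $\tau$.

Fix such a free parameter, with angle $t_0$, and from now on vary only $t$. We will show that $\alpha^\star<0$ for almost every $t$ near $t_0$. All four rates are Borel functions, so Fubini's theorem then gives (10).

#### Step 2. Contracting most directions

We show that almost every $t_1$ near $t_0$ has a neighborhood $T_1$ and a number $\eta>0$ with the following property.

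**(P)** For all large $W$ and all $t\in T_1$, every $y\in\mathbb P$ outside a set of measure $2^{-\eta W}$ has a word $v$ such that
$$\|\Lambda^v(t')y'\|\le2^{-\eta W},\qquad J_v(t',y')\ge1\qquad\text{if }|t'-t|,|y'-y|\le2^{-W}.$$

*Auxiliary words.* By Lemmas A.2 and A.3, there are an arc $I_0=[-\rho,\rho]$ and a constant $C_2$ with the following property at $t_0$. For every large $n_0$ and every $x$, some word $w$ satisfies, on $I_0$,
$$|f_w-x|<\frac1{n_0},\qquad\frac1{C_2n_0}<f_w'<\frac{C_2}{n_0},\qquad|\partial_tf_w|<C_2.$$
Indeed, take a chain at $x$ followed by a bounded power of $r$.

Fix $M\ge16C_2/\rho$. Choose positive integers $m_1<\dots<m_M$ with gaps at least $2C_2+4$, and with each $m_jt_0$ within $\rho/4$ of $\pi\mathbb Z$. Put $K=m_M+C_2+1$, and fix a large $n_0\ge2C_2K$.

Choose a word $w$ as above for each of at least $\rho n_0/8$ points of $[-\rho/4,\rho/4]$, spaced $4/n_0$ apart. Let $\mathcal U$ be the indexed family of all words $u=r^{m_j}w$, so that $f_u=f_w-m_jt$. With $R_0=C_2n_0$, we have $|\mathcal U|\ge2R_0$.

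For $t$ near $t_0$, the map $f_u$ sends a curve $y(t)\in I_0$ with $|y'|\le K$ to another such curve. The new slope is within $C_2+1$ of $-m_j$. Repeated application also reduces any larger slope bound to $K$.

Next fix a small $\tau$, depending on $\theta$, $\mathcal U$ and $\mathcal W_0$. Take a separated $(\tau,R)$-horseshoe $\mathcal V$, and a compact neighborhood $T$ of $t_0$ where all these properties persist. The curves $f_v(t,0)$, $v\in\mathcal V^N$, have uniformly bounded slopes and mutual distances at least $cR^{-N}$.

There is a word $z$, independent of $N$, such that $f_z$ takes these curves into $I_0$, gives them slopes at most $K$, and has derivative at most $1/2$ on $I$. To obtain it, shrink $I$ with a horseshoe word, rotate into $I_0$, and apply maps from $\mathcal U$. Shrink $T$ if needed.

*A second moment bound.* Let $Y_k(t)=f_{uzv}(t,0)$, with $u\in\mathcal U^k$ and $v\in\mathcal V^N$ uniform. For an independent copy $Y_k'$, set
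$$\mathcal E_k(\delta)=\delta^{-1}\int_T\Pr(|Y_k-Y_k'|\le\delta)\,dt.$$
For $\delta<2/n_0$, compare the first letters from $\mathcal U$ in the two copies.

- If the $m_j$ differ, the slopes differ by at least $2$. These pairs contribute at most $1$.
- If only the words $w$ differ, the curves are more than $\delta$ apart.
- If the letters agree, the remaining curves must be within $R_0\delta$.

Hence $\mathcal E_k(\delta)\le1+\frac12\mathcal E_{k-1}(R_0\delta)$. For a small fixed $c_1$, separation gives $\mathcal E_0(c_1R^{-N})\le CR^{\tau N}$. Taking
$$k=\lceil\tau N\log_2R\rceil,\qquad\delta=c_1R^{-N}R_0^{-k}$$
yields $\mathcal E_k(\delta)\le C_3$, independently of $N$.

Let $Y=Y_k-jmt$, with $j$ independent and uniform on $\{1,\dots,M'\}$. Let $\varphi_t$ be the density on $\mathbb P$ of $Y(t)$ plus an independent uniform variable on $[-\delta/2,\delta/2]$. Then
$$\int\varphi_t^2=\delta^{-2}\,\mathbb E(\delta-|Y-Y'|)_+ .$$
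Integrate over $T$. Pairs with $j=j'$ contribute at most $C_3/M'$. For $j\ne j'$, the difference winds around $\mathbb P$ at a speed within $2K$ of $m|j-j'|$. The kernel has integral one, so these pairs contribute at most $|T|/\pi+o(1)$ as $m\to\infty$, uniformly in $N$.

Given $\xi>0$, choose $M',m$ so that the average of $\pi\int\varphi_t^2$ over $T$ is at most $1+\xi^2$. This quantity is always at least $1$. It is therefore at most $1+\xi$ outside a fraction $\xi$ of $T$. At each remaining $t_1$, the Cauchy–Schwarz inequality shows that the support of $\varphi_{t_1}$ has measure at least $(1-\xi)\pi$.

*A switching rule.* Divide $\mathbb P$ into $n=\lceil\pi/\delta\rceil$ equal arcs. Call an arc *good* if it meets this support. At most $\xi n$ arcs are bad.

A good arc lies within $2\delta$ of a value $x$ of $Y(t_1)$. The corresponding word $w=r^{jm}uzv$ is a rotation followed by a chain, and
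$$R^{(1-\tau)N}\le J_w(x)\le CR_0^kR^N,\qquad\|\Lambda^wx\|\le C_\xi e^{Ck}R^{-\theta N}.$$
For small $c_1$, Lemma A.2 applies on the whole arc. Extend the chain with $\mathcal W_0$ until $J$ is comparable to the largest value allowed by that lemma. This takes $O(\tau N\log R)+O(1)$ blocks.

The coefficients of $\tau N\log R$ in these estimates depend only on $\mathcal U$ and $\mathcal W_0$. For small $\tau$ and large $N$, each good arc thus has a word with norm factor below $n^{-\theta/2}$. On each bad arc, a chain from $\mathcal W_0$ has norm factor below $n^{C_4}$. In both cases we arrange $J>n/C_5$ throughout the arc. The constants $C_4,C_5$ do not depend on $\xi$ or $N$, and the inequalities persist on a neighborhood $T_1\subset T$ of $t_1$.

Apply this rule $q$ times. A given sequence of arcs is followed by a set of measure at most $\pi(C_5/n)^q$. Define $\zeta>0$ by $(1-\zeta)\theta/2-\zeta C_4=\theta/4$. At most $2^q\xi^{\zeta q}n^q$ sequences contain $\zeta q$ or more bad arcs.

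Take $\xi$ so small that $2C_5\xi^\zeta\le1/2$, and then $N$ large. Outside a set of measure $\pi2^{-q}$, the resulting word has norm factor at most $2^{-q}$ and $J\ge2^q$. The logarithms of both quantities are $e^{Cq}$-Lipschitz in $(t,y)$. Taking $q=\lfloor cW\rfloor$ proves (P). Since $\xi$ can be arbitrarily small, almost every $t_1\in T$ qualifies.

#### Step 3. Contracting every direction

We show that (P) implies $\alpha^\star<0$ almost everywhere on $T_1$.

Let $\beta(t)$ be the infimum of the $\beta$ such that every $x$ has a word with $J_w(x)>1$ and $\|\Lambda^wx\|<J_w(x)^\beta$. By compactness, this property is open in $(t,\beta)$. The set $\mathcal W_0$ bounds $\beta(t)$ from above. Also, $\beta(t)<0$ implies $\alpha^\star<0$.

Suppose $\{\beta(t)\ge0\}$ has positive measure, and let $\beta_0$ be the essential infimum of $\beta(t)$ on it. Define the *cost* of $w$ at $(t,x)$ as
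$$\log_2\|\Lambda^wx\|-\beta_0\log_2J_w(x).$$
Costs add under concatenation.

For $\epsilon>0$, the set $T_\epsilon=\{\beta_0\le\beta(t)<\beta_0+\epsilon\}$ has positive measure. Restrict to an interval that meets it in positive measure and on which a finite set $\mathcal W_2$ provides, at each $(t,x)$, a block with $J\ge\lambda>1$ and cost at most $\epsilon\log_2J$.

For each $t\in T_\epsilon$, openness gives a direction $x(t)$ such that
$$\text{every word with }J>1\text{ at }(t,x(t))\text{ has nonnegative cost.} \tag{11}$$
Let $E$ be the graph of $x(t)$.

*Steering a slope.* Let $C_6$ bound $|\partial_tF_w|$ for $w\in\mathcal W_0$, and put $\mathcal B=[-C_6-1,-C_6]$. A word maps a curve of slope $b$ to one of slope $\partial_tF_w+b\,\partial_xF_w$. If $b\in\mathcal B$ and $w\in\mathcal W_0$ has $\partial_xF_w>2$, the new slope is at most $-C_6$. Each application of $r$ adds $1$, so boundedly many return it to $\mathcal B$.

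Thus a finite set $\mathcal W_1$ of blocks, independent of $\epsilon$, gives arbitrarily long chains $u$ at any point and for any $b\in\mathcal B$, with
$$\partial_tF_u+b\,\partial_xF_u\in\mathcal B. \tag{12}$$

*The contradiction.* Apply Lemma B.1 to $E$ with a new small $\tau$, obtaining $k,W,Q,b$. At a point of $E\cap Q$, take a chain $u$ satisfying (12) with $J_u\asymp2^{2\tau W}$. Continue with a chain $u'$ from $\mathcal W_2$ until $J_{uu'}\asymp2^k$, stopping early enough for Lemma A.2 to apply on $Q$.

On $Q$, the cost of $uu'$ is at most $C_7\tau W+\epsilon k+O(1)$. Here $C_7$ is independent of $\tau$ and $\epsilon$.

The left side of (12) is $2^{O(\tau W)}$-Lipschitz, so it stays bounded on $Q$ for small $\tau$. For $F=F_{uu'}$, Lemma A.2 now gives
$$|\partial_tF+b\,\partial_xF|\le CJ_{u'}\le C2^{-2\tau W}|\partial_xF|,\qquad|\partial_xF|\asymp2^k.$$
Lift $F$ to $\mathbb R$ and integrate along segments in $Q$:
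$$|\pi_b(z-z')|\le C2^{-2\tau W}\|z-z'\|+C2^{-k}|F(z)-F(z')|.$$
So $\Psi=\lfloor C2^WF\rfloor$ satisfies (9) for large $W$. The lifted image $F(Q)$ has bounded length. Hence the $2^{-W}$-neighborhood of $F(E\cap Q)$ in $\mathbb P$ has measure at least $c2^{-\tau W}$.

If $\tau<\eta$, property (P) supplies a point of $E\cap Q$ and a word $v$ such that $uu'v$ has $J>1$ and cost at most
$$(C_7\tau+\epsilon/\tau_0-\eta)W+O(1).$$
Choose $\tau$ small, then $\epsilon$ small, and then $W$ large. The cost is negative, contradicting (11). This proves (10). ∎

### C.3 Proof of Proposition 4

*Gluing.* Given a word $u$ and a direction $x'$, let $y$ be the direction mapped to $x'$ by $ur^i$. For at least one of any two consecutive values of $i$, the direction $F_r^{-i}(x')$ is bounded away from the major axis of the image of $\Lambda^u$. For that value,
$$\sigma_2(u)\le\|\Lambda^uy\|\le C\sigma_2(u). \tag{13}$$
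Take $x'$ to be the most contracted direction of $v$. Then some $i\in\{0,1\}$ gives
$$\sigma_2(ur^iv)\le C_8\sigma_2(u)\sigma_2(v),\qquad\kappa(ur^iv)\le\kappa(u)\kappa(v),$$
with $C_8\ge1$.

*Separation.* To each probability distribution $q$ on a finite prefix-free family, associate the point
$$(X,Y)=\big(\mathbb E_q\log\sigma_2+\log C_8,\ \ H(q)-\mathbb E_q\log\kappa-\log2\big).$$
We claim that the convex cone generated by these points misses $\{X<0,\,Y>0\}$.

Otherwise, a combination with positive integer coefficients $n_j$ equals some $(X,Y)$ in that quadrant. Draw $Nn_j$ independent words from each $q_j$, and glue them in a fixed order. The glued word and the binary gluing choices determine the factors, by prefix-freeness.

By the law of large numbers, we obtain a set of words of length $O(N)$ with
$$\sigma_2\le e^{NX+o(N)},\qquad\sum1/\kappa\ge e^{NY-o(N)}.$$
This gives $\alpha_{\rm ser}<0$, a contradiction.

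Hence there are $s_1,s_2\ge0$, not both zero, with $s_2Y\le s_1X$ at all the associated points. Since $\alpha_{\min}<0$, some single word has $X<0$, so $s_2>0$. Put $s=s_1/s_2$ and take $q$ proportional to $\Phi$. This gives (7) with $C_*=2C_8^s$, first for finite families and then for all.

If $z\ne r$ has length $|r|$, then $\{r^jz:j\ge0\}$ is an infinite prefix-free family with bounded $\kappa$. Therefore $s>0$.

Finally, assume (5) and $s<2$. Jensen's inequality for independent letters with law $\nu$ gives
$$\log\sum_{|w|=k}\Phi(w)\ge\Big(1-\frac s2\Big)\big(kH(\nu)-\mathbb E\log\kappa(w)\big)+\frac{sk}2\log\sum_i|\det\Lambda_i|^{-1}.$$
The first term tends to infinity, by (5) and the submultiplicativity of $\kappa$. The second is nonnegative by (6). This contradicts (7). ∎

### C.4 Proof of Theorem 5

Suppose that $Z$ is empty, or that $s\ge2$ and $\mu(Z)\le\ell^{-2}$. Fix a large integer $P$ as in Lemma A.1. An integer $M$ will be chosen last. Put $\ell^*=(2P^2)^{M+2}\ell$, and choose $c$ so that $\varepsilon\ell^*\le1$.

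For a unit vector $x$ and a word $w$, write
$$g_k(x)=\log\big(V(\Lambda^{w|_k}x)/V(x)\big).$$

*Shadowing.* Let $|w|=T\ge P\ell$, and suppose $\|\Lambda^wx\|,\|\Lambda^wy\|\le e^{aT/2}$. Since $\sigma_1(w)\ge e^{aT}$, both directions are within $2e^{-aT/2}$ of the most contracted one. The function $\log V(\Lambda^{w|_k}\cdot)$ is $e^{\ell+Ck}$-Lipschitz on $\mathbb P$. For large $P$, it follows that
$$|\log V(x)-\log V(y)|\le1,\qquad|g_k(x)-g_k(y)|\le1\quad(k\le T/P). \tag{14}$$

*Words along which $V$ is almost constant.* At each step, choose the first mode that minimizes $V(\Lambda_ix)$. Let $X$ be a measurable set of directions that follow a word $w$ of length $k$ under this rule. The substitution $y=F_w(x)$ gives
$$\mu(X)=\int_{F_w(X)}e^{sg_k(x)}\,\frac{\|\Lambda^wx\|^{2-s}}{|\det\Lambda^w|}\,d\mu(y). \tag{15}$$

If $s\ge2$, the fraction is at most $\Phi(w)$. By (7), the probability of first entering $Z$ at a given time $k\le\ell^*$ is then at most $e^sC_*\mu(Z)$. So in either case, for large $\ell_0$, a set of measure at least $1/2$ avoids $Z$ up to time $\ell^*$. On that set, $g_k-\varepsilon k$ is nonincreasing, $g_k\le1$, and $\|x[k]\|\le e^{\ell+1}$.

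Let $P\ell\le t\le\ell^*/P$. By Lemma A.1, there is $T\in(t,Pt]$ such that a subset of measure at least $1/(2P)$ has $\|x[T]\|\le C_1\sigma_2(w)$. On this subset, the fraction in (15) is at most $C\Phi(w)$.

By (7), the part where $g_T<-K$ has measure at most $Ce^{-sK}$. Fix $K$ so that this is at most $1/(4P)$. Applying (15) to the remainder gives a family $\mathcal F_T$ of words of length $T$ with
$$\sum_{w\in\mathcal F_T}\Phi(w)\ge c_0. \tag{16}$$
Each $w\in\mathcal F_T$ has a *witness* $x$ satisfying
$$\|\Lambda^wx\|\le C_1\sigma_2(w),\qquad|g_k(x)|\le K+1,\qquad\|x[k]\|\le e^{\ell+1}\quad(k\le T). \tag{17}$$
The constants $K,c_0$ do not depend on $M$ or $\ell$.

Choose such lengths $T_1,\dots,T_{M+1}\le\ell^*$, with $T_1\ge P\ell$ and $T_{j+1}\ge2PT_j$.

*Inserting a jump.* Take $j\le M$, $u\in\mathcal F_{T_j}$ and $v\in\mathcal F_{T_{M+1}}$, with witnesses $x$ and $x'$. Let $y$ be the direction mapped to $x'$ by $ur^i$. Choose one value of $i$ satisfying (13) from $\{0,1\}$, and another from $\{i_0,i_0+1\}$. For both, (14) applies to $x,y$ along $u$.

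After $ur^i$, the logarithmic change of $V$ from $y$ is
$$G_i=\log\sigma_2(u)+ia_r+\log V(x')-\log V(x)+O(1).$$
The error is bounded independently of $i$. For a large constant $i_0$, one of the two choices has $|G_i|\ge2K+10$. Keep it, and put $w=ur^iv$. Along this word, (14) and (17) give
$$|g_k(y)|\le K+2\quad(k\le T_j/P),\qquad|g_{2T_j}(y)|\ge K+9. \tag{18}$$

Also $\kappa(w)\le\kappa(u)\kappa(v)$ and $\sigma_2(w)\le\|\Lambda^wy\|\le C\sigma_2(u)\sigma_2(v)$. Therefore
$$\Phi(w)\ge c_2\Phi(u)\Phi(v), \tag{19}$$
with $c_2$ independent of $M$ and $\ell$.

*Locating the jump.* Put $T=T_{M+1}$. By (17), for large $P$,
$$\|\Lambda^{w|_T}y\|\le e^{CT_M+\ell+1}\le e^{aT/2}.$$
Suppose words built from indices $j<j'$ had the same prefix of length $T$. By (14), their values of $g_{2T_j}$ would differ by at most $1$. This contradicts (18), since $2T_j\le T_{j'}/P$.

So the prefix of length $T$ determines $j$. For each of the four possible values of $i$, the constructed words thus form a prefix-free family, and each determines its triple $(j,u,v)$. Combining (7), (16) and (19) gives
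$$Mc_2c_0^2\le4C_*.$$
This is false for a sufficiently large $M$, depending only on the system. ∎

### C.5 Proof of Theorem 1

By Lemma 2 and Theorem 3, we may impose Assumption 2. Rescaling and changing the basis alter tolerances and condition numbers only by fixed factors. Part (b) is Theorem 5 with $\ell=\lfloor c/\varepsilon\rfloor$.

For the other parts, given a gauge $V_0$ and an integer $h\ge1$, define
$$V(x)=\min_{0\le|w|\le h}e^{-\varepsilon|w|}V_0(\Lambda^wx). \tag{20}$$
Then $\operatorname{cond}V\le e^{Ch}\operatorname{cond}V_0$. If a nonempty word attains the minimum at $x$, its first letter shows that $x\notin Z$.

**Parts (c) and (d).** Let $\Gamma$ be $\varepsilon$-admissible. Take $V_0=\|\cdot\|_0$ and $h=\lfloor c'/\varepsilon\rfloor$, with $c'$ small enough for Theorem 5 to apply. A point of $Z$ can be served only by words of $\Gamma$ longer than $h$. Since $Z$ is nonempty, (c) follows.

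A word $\gamma$ serves directions of total length at most $Ce^{\varepsilon|\gamma|}/\sigma_1(\gamma)$. For $\varepsilon\le a/2$, the Lebesgue measure of $Z$ is therefore at most $C|\Gamma|e^{-ah/2}$. Moreover, $V\le V_0$ everywhere and $V=V_0$ on $Z$. So the density of $\mu$ on $Z$ is bounded independently of $h$.

Under (5), Proposition 4 gives $s\ge2$. Theorem 5 then yields
$$ch^{-2}\le\mu(Z)\le C|\Gamma|e^{-ah/2},$$
which proves (d).

**Part (a).** Suppose a policy attains $\varepsilon$ with tolerance $\delta>0$. Decreasing $\delta$ if necessary, assume it is below a fixed small constant. For (3) with initial state $x$, put
$$U(x)=\inf_{\text{policies}}\ \sup_{d,\,k}e^{-\varepsilon k}\|x[k]\|.$$
This function is even, homogeneous, and between $\|x\|$ and a constant multiple of $\|x\|$.

Let $U_\rho(x)$ be the supremum of $U$ over rotations of $x$ through angles at most $\rho$. For $\rho=c\delta$, rotating $\Lambda_ix$ through at most $2\rho$ is an allowed disturbance. Considering the first step of a policy gives
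$$\min_iU_{2\rho}(\Lambda_ix)\le e^\varepsilon U(x). \tag{21}$$

Multiply $U$ by a constant so that $\inf_{\mathbb P}U_{2\rho}=1$. Then (21) gives $U\ge c$ on $\mathbb P$. Also, $U_\rho\le2$ on some arc of radius $\rho$. By Lemma A.3, every direction reaches this arc within $h=\lceil C\log(1/\rho)\rceil$ steps.

Put $\Theta=3\max_i(1,\|\Lambda_i\|)^h$. Define a gauge by
$$V_0(x)=\sup_{y\in\mathbb P}\big(\min\{U(y),\Theta\}-\Theta|x-y|/\rho\big),\qquad x\in\mathbb P.$$
On $\mathbb P$ it satisfies $\min\{U,\Theta\}\le V_0\le U_\rho$, and $\operatorname{cond}V_0\le C\Theta/\rho$. The gauge (20) therefore has $\operatorname{cond}V\le\delta^{-C}$. Steering to the arc shows that $V<\Theta$ on $\mathbb P$.

Suppose the empty word attains the minimum in (20) at $x\in\mathbb P$. Then $V_0(x)<\Theta$, so $V(x)=V_0(x)\ge U(x)$. Since $V\le U_{2\rho}$, inequality (21) gives $x\notin Z$.

Thus $Z$ is empty, and $V$ is a control-Lyapunov function for $\varepsilon$. Part (b) gives $\delta^{-C}\ge e^{c/\varepsilon}$, which proves (a). ∎

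## References

1. R. Aldana-López, R. Aragüés, C. Sagüés. Latency vs precision: stability preserving perception scheduling. *Automatica* 155, 111123, 2023.
2. A. A. Ahmadi, R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Anal. Hybrid Syst.* 21, 2016.
3. N. E. Barabanov. Lyapunov indicator of discrete inclusions I. *Autom. Remote Control* 49, 1988.
4. P. Berger. Generic family with robustly infinitely many sinks. *Invent. Math.* 205, 2016.
5. M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* 31, 1978.
6. C. P. Dettmann, R. M. Jungers, P. Mason. Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems. *Systems Control Lett.*, 2020. arXiv:2002.10369.
7. C. P. Dettmann, C. Zhang. Stabilizability and lower spectral radius for linear switched systems with singular matrices. arXiv:2509.17799.
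8. D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math.* 170, 2009.
9. M. Fiacchini, M. Jungers. Necessary and sufficient condition for stabilizability of discrete-time linear switched systems: a set-theory approach. *Automatica* 50, 2014.
10. M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.
11. M. Hochman, B. Solomyak. On the dimension of Furstenberg measure for $SL_2(\mathbb R)$ random matrix products. *Invent. Math.* 210, 2017.
12. M. Jacques, I. Short. Semigroups of isometries of the hyperbolic plane. *Int. Math. Res. Not.*, 2022.
13. R. M. Jungers, P. Mason. On feedback stabilization of linear switched systems via switching signal control. *SIAM J. Control Optim.* 55, 2017.
14. R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.
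15. Y. Peres, B. Solomyak. Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.* 3, 1996.
16. V. A. Pliss. On a conjecture of Smale. *Differ. Uravn.* 8, 1972.
17. B. Solomyak, Y. Takahashi. Diophantine property of matrices and attractors of projective iterated function systems in $\mathbb{RP}^1$. *Int. Math. Res. Not.*, 2021. Numbering as in arXiv:1902.11059.
18. D. P. Stanford, J. M. Urbano. Some convergence properties of matrix sets. *SIAM J. Matrix Anal. Appl.* 15, 1994.
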